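# The Other Solutions of the Band-limited Maximum Likelihood Equations

Claude

*Autonomous unpublished manuscript*

**Abstract.** The band-limited maximum likelihood (BLML) equations for $n$ samples have $2^n$ solutions, and each defines a probability density function (pdf). Statistical work has concentrated on the most likely solution and on the one with positive coefficients. This paper asks what the others estimate. First, for every data set, the Fejér kernel density estimate is exactly a convex combination of the $2^n$ pdfs, with explicit weights. Second, a uniformly chosen solution has a sharp threshold. It is weakly consistent if there are fewer than two samples per Nyquist interval at the mode, and inconsistent if there are more. Third, a solution that changes sign densely enough across the data vacates an explicit interval containing the whole sample, and converges to the exit law of a Cauchy process from that interval. In particular, at a fixed cut-off $f_c$ and for any true pdf with finite mean, almost all solutions converge to the same pdf, $1/(\pi|t|\sqrt{t^2-1})$ on $|t|>1$, when distances are measured in units of $n/(2\pi f_c)$.

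**Keywords:** band limited | maximum likelihood | local maxima | kernel density estimation | phase transition

**Abbreviations:** BLML, band-limited maximum likelihood; KDE, kernel density estimate; pdf, probability density function; SI, supporting information

## Significance Statement

Likelihoods with exponentially many local maxima are common, and the maxima can rarely be described. Here they are described for a nonparametric density estimator. Suitably weighted, they reproduce a classical kernel estimator exactly. Counted equally, they pass at an explicit sample size from describing the data to avoiding the region where the data are densest.

---

Agarwal, Chen and Sarma [1] estimate a pdf by the square of a real band-limited function, chosen to maximize the likelihood. The signs of this function at the samples are unknown, and each of the $2^n$ sign patterns carries one local maximum. Their algorithms either take all signs positive or search the patterns heuristically. Later work extends the positive solution to higher dimensions [2], and replaces signs by complex phases with a certificate of global optimality [3]. These papers do not describe the solutions they discard.

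The same equations govern the extrema of a product of linear forms on a sphere. Martínez and Ortega-Moreno [4] recently solved the real polarization problem by averaging over all these extrema with the Euler–Jacobi theorem. Their identity controls a weighted average. It does not describe a given solution or a uniformly chosen one.

In signal processing, forcing a band-limited function to oscillate faster than its Nyquist rate is known to cost exponentially much energy [5], and random interpolation constraints have been studied in that setting [6]. There the values of the function are prescribed. In BLML only the signs are fixed, and the likelihood chooses the values.

This paper gives an exact formula for a weighted average of all BLML solutions, a threshold for the consistency of a typical solution, and a limit law for individual solutions with many sign changes. The true pdf is never assumed to be band-limited.

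## The $2^n$ BLML Solutions

Let $x_1<\dots<x_n$ be the samples and $\mu_n$ their empirical measure. For a cut-off $f_c>0$, put
$$\Omega=\pi f_c,\qquad K(x)=\frac{\sin\Omega x}{\pi x},\qquad \mathbf S=\big(K(x_i-x_j)\big)_{i,j}.$$
The BLML equations [1] are
$$\frac1n(\mathbf{Sc})_i=\frac1{c_i},\qquad i=1,\dots,n. \tag{1}$$
They have exactly one solution $\mathbf c^\sigma$ in each orthant $\sigma\in\{-1,1\}^n$. It defines
$$g_\sigma(x)=\frac1n\sum_i c_i^\sigma K(x-x_i),\qquad f_\sigma=g_\sigma^2,$$
and $f_\sigma$ is a pdf. By the Nyquist interval we mean that of $g_\sigma$, which has length $1/f_c$.

**Theorem 1.** *Let $\mathbf D_\sigma=\operatorname{diag}(\mathbf c^\sigma)$ and $w_\sigma=1/\det(\mathbf I+\frac1n\mathbf D_\sigma\mathbf S\mathbf D_\sigma)>0$. Then $\sum_\sigma w_\sigma=1$ and*
$$\sum_\sigma w_\sigma f_\sigma(x)=\frac1n\sum_{i=1}^n\frac{\sin^2(\pi f_c(x-x_i))}{\pi^2f_c(x-x_i)^2}. \tag{2}$$
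*Moreover, for every real $t$,*
$$\sum_\sigma w_\sigma\left|\int e^{\mathrm itx}f_\sigma(x)\,dx-\int e^{\mathrm itx}d\mu_n(x)\right|\le\frac{|t|}{2\pi f_c}. \tag{3}$$

*Proof:* See SI.

The right side of (2) is the KDE with the Fejér kernel. By (3), a solution drawn with probabilities $w_\sigma$ is itself weakly consistent whenever $n,f_c\to\infty$, for any sampling distribution.

The weights and the use of the Euler–Jacobi theorem come from [4], whose vanishing formula gives the main cancellation behind (2). The normalization is a Jacobian identity of the kind found by Aomoto and Forrester [7]. The contribution here is the statistical statements (2) and (3). The next two theorems use different methods.

### Consistency of a Typical Solution

Call a pdf $f$ *regular* if two conditions hold:

- $\sqrt f$ is locally absolutely continuous off a finite set, with square-integrable derivative;
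- $\int|x|^\gamma f(x)\,dx<\infty$ for some $\gamma>0$.

Such a pdf is bounded. The Gaussian, uniform, exponential and Cauchy pdfs are regular.

**Theorem 2.** *Let the samples be i.i.d. from a regular pdf $f$, and let $\sigma$ be uniform on $\{-1,1\}^n$ and independent of them. Suppose that $n/(2f_c)\to\theta\in(0,\infty)$.*

*(a) If $\theta\sup f<1$, then $f_\sigma\to f$ weakly, in probability.*

*(b) If $\theta\sup f>1$, this fails. More precisely, let $J$ be a compact interval near which $f$ is continuous and $\theta f>1$. Then for some $\alpha>0$, $\max_Jf_\sigma\le e^{-\alpha n}$ with probability tending to one.*

*Proof:* See SI.

The threshold is $n\sup f=2f_c$, or two samples per Nyquist interval at the mode. A random orthant changes sign once per two samples, and a band-limited function has room for one zero per Nyquist interval. The count recalls Cover's capacity of two patterns per degree of freedom [8]. Here, however, every pattern can be realized, and the threshold concerns where the resulting pdf puts its mass.

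### Solutions with Many Sign Changes

Let $k$ be the number of indices with $\sigma_i\ne\sigma_{i+1}$, and record their locations in the measure
$$\eta_n=\frac1{f_c}\sum_{i:\ \sigma_i\ne\sigma_{i+1}}\delta_{x_i}.$$
The next theorem is deterministic.

**Theorem 3.** *Let $I$ be a compact interval, possibly a point. Consider a sequence of data sets, orthants and cut-offs with $f_c\to\infty$ and $\max_i\operatorname{dist}(x_i,I)\to0$. Suppose that $\mu_n\to\mu$ and $\eta_n\to\eta$ weakly, with $\eta$ finite, and that one of the following holds:*

- *(C1) $\eta(I)>2e|I|$;*
- *(C2) $\eta$ dominates Lebesgue measure on $I$, and $\eta(I)>|I|$.*

*Then there is a unique bounded open interval $(a,b)\supset I$ such that*
$$\int\sqrt{\frac{t-a}{b-t}}\,d\eta(t)=\int\sqrt{\frac{b-t}{t-a}}\,d\eta(t)=\frac\pi2(b-a). \tag{4}$$
*On each compact subset of $(a,b)$, eventually $f_\sigma\le e^{-\alpha f_c}$ for some $\alpha>0$. Moreover, $f_\sigma$ converges weakly to the pdf*
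$$\frac{\mathbf 1\{x\notin[a,b]\}}{\pi\sqrt{(x-a)(x-b)}}\int\frac{\sqrt{(t-a)(b-t)}}{|x-t|}\,d\mu(t). \tag{5}$$

*Proof:* See SI.

The pdf (5) is the law of the first position outside $(a,b)$ of a symmetric Cauchy process started from $\mu$ [9]. Thus the signs determine the vacated interval, and the data determine how the mass is spread outside it. Equations (4) are analogues of the endpoint conditions in weighted potential theory [10], and the proof uses the general tools of that subject.

### Generalization to Joint Pdfs

Theorem 1 and its proof carry over to the product sinc kernel on $\mathbb R^m$. The right side of (2) becomes the product Fejér KDE, and that of (3) becomes $\sum_j|t_j|/(2\pi f_{cj})$. Theorems 2 and 3 count zeros and are specific to the line.

## Results

Two consequences follow, one for a fixed cut-off and one for a cut-off proportional to $n$.

### A Universal Limit at a Fixed Cut-off

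**Corollary 1.** *Consider any sequence of solutions with $k\to\infty$ and $f_c\max_i|x_i|/k\to0$. If $X$ has pdf $f_\sigma$, then $\pi f_cX/k$ converges in law to the pdf*
$$\frac{\mathbf 1\{|t|>1\}}{\pi|t|\sqrt{t^2-1}}. \tag{6}$$

*Proof:* Multiply the data by $\pi f_c/k$. The equations (1) are covariant under this scaling, and the cut-off becomes $k/\pi$. Theorem 3 applies with $I=\{0\}$, $\mu=\delta_0$ and $\eta=\pi\delta_0$. Equations (4) give $(a,b)=(-1,1)$. ∎

For i.i.d. samples with finite mean, $\max_i|x_i|=o(n)$ almost surely. Also $k=n/2+o(n)$ for all but a vanishing fraction of the orthants. At a fixed cut-off, therefore, almost every solution sends its mass to distance at least $(1-o(1))\,n/(2\pi f_c)$, with the profile (6). This profile retains no information about the true pdf.

### Both Sides of the Transition for the Uniform Pdf

In the setting of Theorem 2, the sign changes along the ordered sample are independent fair coins. The law of large numbers gives
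$$\eta_n\to\theta f(x)\,dx\quad\text{weakly, in probability.} \tag{7}$$
By passing to almost surely convergent subsequences, Theorem 3 gives the limit of a typical solution for every pdf supported in $I$ once $\theta>2e|I|$. For the uniform pdf, condition (C2) reaches all the way to the threshold.

**Corollary 2.** *Let $f$ be uniform on $[-1,1]$, let $\sigma$ be uniform, and let $n/(2f_c)\to\theta$. If $0<\theta<2$, then $f_\sigma\to f$. If $2<\theta<\infty$, then $f_\sigma$ converges to (5) with $d\mu=f\,dx$ and*
$$b=-a=\frac1{\sin(\pi/\theta)}.$$
*Both limits hold weakly, in probability.*

*Proof:* The first case is Theorem 2(a). In the second, (C2) holds, and for $a=-b$ equations (4) reduce to $\theta\arcsin(1/b)=\pi$. ∎

The limiting mass of $[-1,1]$ therefore jumps from one to zero at $\theta=2$.

## Discussion

The behavior of the BLML solutions depends strongly on how they are counted. With the weights $w_\sigma$, they are consistent whenever $n,f_c\to\infty$. With equal weights, they are consistent below two samples per Nyquist interval and fail above it. At a fixed cut-off, almost all of them have a limit that does not depend on the data.

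### Searching for the Global Maximum

At a fixed cut-off, a random orthant is a poor starting point for a search. The useful orthants have few sign changes. To quantify this, let $\ell=x_n-x_1>0$. Inequality (SI2) below, with $r=e\ell$, gives
$$|g_\sigma(x_i)|\le\sqrt{f_c}\,e^{2ef_c\ell-k}.$$
A normalized sinc centered at $x_1$, with cut-off $f_0=\min(f_c,1/(2\ell))$, is at least $2\sqrt{f_0}/\pi$ at every sample. Comparing likelihoods shows that the global maximizer has $k\le7f_c\ell+\frac12$. An exact search thus needs only $n^{O(1+f_c\ell)}$ orthants.

### Cases Left Open

The critical case $\theta\sup f=1$ is not treated. When $\theta\sup f>1$ and neither (C1) nor (C2) applies, as for a Gaussian pdf with finite $\theta$, inconsistency is proved but the limit is not identified. We conjecture that when the vacated set is a single interval, the limit is still the Cauchy exit law, with the mass outside that interval left in place.

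## Supporting Information

### Preliminaries

Write $z=x+\mathrm iy$ and $g=g_\sigma$. Constants $C$ and $\alpha$ are positive, do not depend on $n$, and may change between uses.

Let $\mathbb B$ be the space of $L^2$ functions with spectrum in $[-\Omega,\Omega]$. Its reproducing kernel is $K$. Every $h\in\mathbb B$ is entire and satisfies $|h(z)|\le\sqrt{f_c}\,\|h\|_2\,e^{\Omega|y|}$.

The matrix $\mathbf M=\mathbf S/n$ is positive definite. For any positive definite $\mathbf M$, the equations $c_i(\mathbf{Mc})_i=1$ have exactly one solution in each orthant, namely the minimizer there of the strictly convex function $\frac12\mathbf c^T\mathbf{Mc}-\sum_i\log|c_i|$.

By (1), $g(x_i)=1/c_i$, so
$$\int gh\,dx=\frac1n\sum_i\frac{h(x_i)}{g(x_i)}\qquad\text{for all }h\in\mathbb B. \tag{SI1}$$
Taking $h=g$ gives $\|g\|_2=1$.

Choose one zero of $g$ in each gap $(x_i,x_{i+1})$ with $\sigma_i\neq\sigma_{i+1}$, and call these zeros $z_1,\dots,z_k$. The distribution functions of $f_c^{-1}\sum_j\delta_{z_j}$ and $\eta_n$ differ by at most $1/f_c$, so the two measures have the same limits. Jensen's formula gives, for real $x$ and $r>0$,
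$$\log|g(x)|\le\tfrac12\log f_c+2f_cr-\sum_j\log^+\frac r{|x-z_j|}. \tag{SI2}$$

### Proof of Theorem 1

The Euler–Jacobi theorem [11, p. 671] is used in the following form. Suppose $n$ polynomials on $\mathbb C^n$, of degrees $d_1,\dots,d_n$, have top-degree parts with no common nonzero root. Suppose also that their Jacobian determinant $J$ is nonzero at every common root. Then the sum of $H/J$ over the common roots vanishes for every polynomial $H$ of degree at most $\sum_id_i-n-1$.

Let $P_i=c_i(\mathbf{Mc})_i-1$. Since all principal minors of $\mathbf M$ are nonzero, the top-degree condition holds for both systems $(P_i)$ and $(c_iP_i)$.

*The system $(P_i)$.* At $\mathbf c^\sigma$ we have $1/J=w_\sigma\prod_lc_l$. By Bézout's theorem, these $2^n$ simple roots are all the roots. For $i\ne j$, take $H=\prod_{l\ne i,j}(\mathbf{Mc})_l$, which equals $\prod_{l\neq i,j}c_l^{-1}$ at the roots. This gives
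$$\sum_\sigma w_\sigma c_i^\sigma c_j^\sigma=0\qquad(i\ne j). \tag{SI3}$$

*The system $(c_iP_i)$.* For each $A\subset\{1,\dots,n\}$ there are $2^{|A|}$ roots with support $A$, obtained from the principal submatrix $\mathbf M_A$. At such a root the Jacobian determinant is $(-1)^{n-|A|}\det(\mathbf I+\mathbf D_A\mathbf M_A\mathbf D_A)$. These $3^n$ simple roots are all the roots.

Let $T_A$ be the sum of the weights for $\mathbf M_A$, with $T_\emptyset=1$. Taking $H=1$ gives $\sum_A(-1)^{|A|}T_A=0$. Induction on the size of the matrix yields $\sum_\sigma w_\sigma=1$.

Average the identity $c_i(\mathbf{Mc})_i=1$ and use (SI3). This gives $\sum_\sigma w_\sigma(c_i^\sigma)^2=n/f_c$. Expanding $g_\sigma^2$ now proves (2).

For (3), put $\Phi(\omega)=\frac1n\sum_jc_je^{\mathrm i\omega x_j}$. Since $c_jg(x_j)=1$,
$$\int e^{\mathrm itx}d\mu_n=\frac1{2\pi}\int_{|\omega|\le\Omega}\overline{\Phi(\omega)}\,\Phi(\omega+t)\,d\omega .$$
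By Plancherel's theorem, $\int e^{\mathrm itx}g^2dx$ is the same integral restricted to $|\omega+t|\le\Omega$. The omitted set has length at most $|t|$. The moments just computed give $\sum_\sigma w_\sigma|\Phi(\omega)|^2=1/f_c$ for every $\omega$. The Cauchy–Schwarz inequality proves (3). ∎

### Proof of Theorem 2

**Part (b).** Choose $r>0$ and $\kappa>1$ such that $\theta f\ge\kappa$ within distance $r$ of $J$. Choose $M$ with $\kappa(1-e^{-M})>1$. The functions
$$t\mapsto\min\big(M,\log^+(r/|x-t|)\big),\qquad x\in J,$$
are uniformly Lipschitz, and each has integral $2r(1-e^{-M})$. By (7) and (SI2),
$$\max_J\log|g|\le2rf_c\big(1-\kappa(1-e^{-M})+o_P(1)\big).$$
This proves (b).

**Part (a).** The plan is to show that a discrepancy between $f_\sigma$ and $\mu_n$ would let a little extra bandwidth raise the likelihood. A small dilation of the sample supplies that bandwidth and barely changes its law. The first two lemmas construct a function with prescribed signs, which is used for repairs.

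**Lemma 1.** *Let $k$ be even, $T\ge2$ and $1\le L\le T$. Let $\zeta_1<\dots<\zeta_k$ lie in $[-T,T]$, with at most $|J|/\pi+L$ of them in any interval $J$. Then there is a real entire function $h_1$ of exponential type one whose real zeros are the $\zeta_j$, all simple, and*
$$T^{-CL}\min\big(1,\min_j|x-\zeta_j|\big)^{CL}\le|h_1(x)|\le T^{CL}\qquad(x\in\mathbb R).$$

*Proof:* Go through $2\pi\mathbb Z$ from left to right. Select a point $\lambda$ whenever $\#\{\zeta_j\le\lambda\}$ exceeds twice the number of earlier selections by at least two. Put
$$N(t)=\#\{\zeta_j\le t\}-2\,\#\{\text{selected }\lambda\le t\}\ge0.$$
At an unselected lattice point, $N\le1$. Counting from the last such point before $t$ gives $N(t)\le L+3$. Since $k$ is even, $N$ vanishes outside $[-CT,CT]$, and exactly $k/2$ points are selected. Define
$$h_1(z)=(\cosh1-\cos z)\,\frac{\prod_j(z-\zeta_j)}{\prod_\lambda((z-\lambda)^2+1)}.$$
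The first factor cancels the poles. Integration by parts gives
$$\log|h_1(x)|=O(1)+\int\frac{N(t)(x-t)}{(x-t)^2+1}\,dt-\frac12\sum_j\log\Big(1+\frac1{(x-\zeta_j)^2}\Big).$$
The integral is $O(L\log T)$. Each unit interval contains at most $L+1$ of the $\zeta_j$, so the sum is at most $CL\big(1+\log^+(1/\min_j|x-\zeta_j|)\big)$. ∎

Put $\Lambda=\log^4n$.

**Lemma 2.** *If $\theta\sup f<1$, then with probability $1-O(1/n)$ there is a real $h_0\in\mathbb B$ with $\|h_0\|_2\le1$ and $\sigma_ih_0(x_i)\ge e^{-\Lambda}$ for all $i$.*

*Proof:* Fix $\kappa<1$ and $\varepsilon_0>0$ with $(1+\varepsilon_0)^2\theta\sup f<\kappa$. With probability $1-O(1/n)$:

- all samples lie in $[-n^{2/\gamma},n^{2/\gamma}]$, and all gaps exceed $n^{-3}$;
- every interval $J$ contains at most $(1+\varepsilon_0)n|J|\sup f+\log^2n+1$ samples;
- any $m$ consecutive gaps contain at most $(1+\varepsilon_0)m/2+\log^2n$ sign changes.

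The first item follows from union bounds. The others follow from Chernoff bounds for uniform order statistics and for fair coins, summed over the $O(n^2)$ runs of consecutive samples.

Take the midpoints of the gaps with a sign change. If their number is odd, add the point $x_n+1$. Every interval $J$ contains at most $\kappa f_c|J|+C\log^2n$ of these points. Multiply them by $\kappa\Omega$ and apply Lemma 1, with $L=C\log^2n$ and $T$ a power of $n$. The function
$$h_1(\kappa\Omega x)\,\frac{\sin(n^{-2/\gamma}x)}{n^{-2/\gamma}x}$$
belongs to $\mathbb B$ for large $n$, and its signs at the samples are $\sigma$ or $-\sigma$. Its norm is at most $e^{C\log^3n}$, and its modulus at each sample is at least $e^{-C\log^3n}$. Normalize it and choose its sign. ∎

For the rest of this proof the samples $X_1,\dots,X_n$ are left unordered, each with an independent sign. Set
$$\varepsilon=n^{-3/4},\qquad \ell=n^{-1/10},\qquad \tau=n^{1/20},\qquad \delta=n^{1/5},\qquad Y_i=(1+\varepsilon)X_i.$$
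Let $\Sigma$ consist of the exceptional points of $\sqrt f$ and one point where $f$ is continuous and positive. Let $B_r$ be the $r$-neighborhood of $\Sigma\cup\{|x|\ge\tau\}$.

**Lemma 3.** *There is an i.i.d. sample $X'$ from $f$, with $(X,X')$ independent of $\sigma$, such that the following holds with probability $1-O(n^{-3/20})$. For every $i$, either $X_i'=Y_i$ or both points lie in $B_\ell$.*

*Proof:* Let $f_\varepsilon$ be the pdf of $Y_i$. For $x\notin B_\ell$, the segment from $x/(1+\varepsilon)$ to $x$ avoids $\Sigma$. Differentiating along the dilation gives
$$\|\sqrt{f_\varepsilon}-\sqrt f\|_{L^2(B_\ell^c)}\le C\varepsilon\tau.$$
Hence the masses of $B_\ell$ under $f$ and $f_\varepsilon$ differ by at most $C\varepsilon\tau$. Its mass under $f$ is at least $\alpha\ell$.

Collapse $B_\ell$ to a point. The resulting laws have squared Hellinger distance at most $C\varepsilon^2\tau^2/\ell=Cn^{-13/10}$. Their $n$-fold products are therefore within $Cn^{-3/20}$ in total variation. Take a maximal coupling, and then draw the positions inside $B_\ell$ from the conditional laws. ∎

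Define
$$V(X,\sigma)=\max\Big\{\frac2n\sum_i\log(\sigma_ih(X_i))-\|h\|_2^2:\ h\in\mathbb B\text{ real},\ \sigma_ih(X_i)>0\ \forall i\Big\}.$$
By concavity and (SI1), the maximizer is $g$. Write $V=V(X,\sigma)$ and $V'=V(X',\sigma)$. These have the same law, and both are at most $\log f_c$.

Consider the event on which the conclusion of Lemma 3 holds, that of Lemma 2 holds for both samples, and at most $n^{1-\alpha}$ of the $X'_i$ lie in $B_{3\ell}$. The mass of $B_{3\ell}$ is $O(\ell+\tau^{-\gamma})$. By Markov's inequality, this event has probability $1-O(n^{-\alpha})$ for small $\alpha$. On it, $V,V'\ge-2\Lambda-1$.

Fix a compactly supported Lipschitz function $\psi$ with $|\psi|\le1$, and put
$$d=\int\psi\,d\mu_n-\int\psi g^2dx,\qquad \phi=\frac d4\,\psi.$$
Let $\chi$ be a pdf with spectrum in $[-1,1]$ and $\int_{|x|>r}\chi\le Ce^{-\sqrt r}$. A normalized infinite product of squared sinc functions, with frequencies proportional to $j^{-3/2}$, has these properties. Let $m$ be the convolution of $e^\phi\mathbf 1_{B_{2\ell}^c}$ with $\delta\chi(\delta\,\cdot)$. Uniformly in $d$:

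- $0\le m\le e^\phi+o(1)$ everywhere;
- $m=e^\phi+o(1)$ outside $B_{3\ell}$;
- $m\le Ce^{-n^{1/20}}$ on $B_\ell$.

Let $h_0'$ be the function of Lemma 2 for $(X',\sigma)$, and set
$$h(x)=m(x)\,g\Big(\frac x{1+\varepsilon}\Big)+\frac1nh_0'(x).$$
Since $\Omega/(1+\varepsilon)+\delta\le\Omega$ for large $n$, we have $h\in\mathbb B$.

At a point $X'_i\notin B_\ell$, the first term equals $m(Y_i)g(X_i)$, so it has sign $\sigma_i$ or vanishes. At a point $X_i'\in B_\ell$, it is negligible compared with $e^{-\Lambda}/n$. Thus $\sigma_ih(X'_i)\ge e^{-\Lambda}/(2n)$ for every $i$. For $X_i'\notin B_{3\ell}$ we also have
$$\sigma_ih(X'_i)\ge|g(X_i)|\,e^{\phi(X_i)-o(1)}.$$
The other indices cost $O(\Lambda n^{-\alpha})=o(1)$ in the normalized log-likelihood, because $g^2\le f_c$. Finally, $\|h\|_2^2\le\int e^{2\phi}g^2dx+o(1)$. Using $e^u\le1+u+u^2$ for $|u|\le1$, we obtain
$$V'\ge V+2\int\phi\,d\mu_n-\int(e^{2\phi}-1)g^2dx-o(1)\ge V+\frac{d^2}4-o(1),$$
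with a deterministic error term.

Now take expectations of $\max(V,-3\Lambda)$ and $\max(V',-3\Lambda)$. These variables have the same law and are bounded in modulus by $3\Lambda$. Hence
$$\mathbb E\,d^2\le o(1)+O(\Lambda n^{-\alpha})\to0.$$
Since $\psi$ was arbitrary and $\mu_n\to f\,dx$, part (a) follows. ∎

### Proof of Theorem 3

For a function $H$, write $H^*(z)=\overline{H(\bar z)}$. Define
$$F_n(z)=\int\frac{g^2(t)\,dt-d\mu_n(t)}{t-z},\qquad R(z)=\frac1n\sum_jc_j\frac{e^{\mathrm i\Omega(z-x_j)}}{z-x_j},\qquad Q=RR^*.$$
Note that $|F_n(z)|\le2/|y|$.

**Lemma 4.** *We have $R-R^*=2\pi\mathrm i\,g$. For $y>0$,*
$$F_n=gR,\qquad Q=R^2-2\pi\mathrm iF_n. \tag{SI4}$$

*Proof:* The first identity follows from the definition of $g$. Applying (SI1) to $h(t)=(g(t)-g(z))/(t-z)$ gives
$$F_n(z)=g(z)\Big[\int\frac{g(t)}{t-z}\,dt+\frac1n\sum_j\frac{c_j}{z-x_j}\Big].$$
For $y>0$,
$$\int\frac{K(t-x_j)}{t-z}\,dt=\frac{e^{\mathrm i\Omega(z-x_j)}-1}{z-x_j},$$
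so the bracket equals $R(z)$. The formula for $Q$ follows from the other two identities. ∎

It suffices to prove the conclusions along a further subsequence of any subsequence, since Step 6 shows that $(a,b)$ is unique. Fix $T$ with all data in $(-T,T)$. Put
$$q(z)=\prod_j(z-z_j),\qquad p=g/q.$$
The entire function $p$ has the same sign at all samples, and $k=O(\Omega)$.

**Step 1: a limiting potential.** Fix $\lambda>0$ with $\lambda T\le1$ and $(k+1)\lambda\le\Omega$. Let $p_0(x)=(\sin(\lambda x)/(\lambda x))^{k+1}$. Then $qp_0\in\mathbb B$, $\|qp_0\|_2\le e^{C\Omega}$, and $p_0(x_i)\ge e^{-C\Omega}$. By (SI1),
$$\Big|\frac1n\sum_i\frac{p_0(x_i)}{p(x_i)}\Big|\le e^{C\Omega}.$$
All terms have one sign, so $\max_i|p(x_i)|\ge e^{-C\Omega}$. Since $|q|\ge1$ on $|z|=T+1$, the maximum principle gives $\max_{|z|=T+1}|g|\ge e^{-C\Omega}$.

The subharmonic functions $U_n=\Omega^{-1}\log|g|$ are thus at most $|y|+o(1)$, and do not tend to $-\infty$ locally uniformly. By the compactness theorem [12, Thm. 4.1.9], a subsequence converges in $L^1_{\rm loc}$ to a subharmonic function $U\le|y|$. The same theorem gives $\limsup\max U_n\le\max U$ on every compact set.

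The Riesz measure $\rho=\Delta U/2\pi$ is the limit of the zero-counting measures of $g$ divided by $\Omega$. In particular, $\rho\ge\eta/\pi$.

**Step 2: $U<0$ on $I$.** If $I$ is a point, then $\rho$ has an atom there and $U=-\infty$. If $|I|>0$ and (C1) holds, Jensen's formula with radius $e|I|$ gives $U\le(2e|I|-\eta(I))/\pi<0$ on $I$.

Suppose (C2) holds and $|I|>0$. The function $|y|-U\ge0$ is superharmonic in the plane slit along $\mathbb R\setminus\operatorname{int}I$. It is not identically zero, because $\eta(I)>|I|$. It is therefore positive there, so $U<0$ on $\operatorname{int}I$.

It also dominates a positive multiple of $\min(1,G_I)$, where $G_I$ is the Green function of the slit plane with a fixed pole. The mean of $G_I$ on a small circle of radius $r$ about an endpoint of $I$ is at least $\alpha\sqrt r$. At that endpoint, $U\le2r/\pi-\alpha\sqrt r<0$ for small $r$.

Let $D=\{x\in\mathbb R:U(x)<0\}$ and $E=\mathbb R\setminus D$. The set $D$ is open and contains $I$. By Step 1, $g$ is exponentially small in a complex neighborhood of each compact subset of $D$.

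Pass to a subsequence along which $g^2dx$ converges to a probability measure $\beta$ on $\mathbb R\cup\{\infty\}$. Then $\beta(D)=0$, whereas $\mu(I)=1$. Consequently
$$F_n\to F(z)=\int\frac{d(\beta-\mu)(t)}{t-z}\not\equiv0$$
locally uniformly in the upper half-plane.

**Step 3: $\rho=\eta/\pi$ outside $E$.** By (SI4), zeros of $g$ in the upper half-plane are zeros of $F_n$. Hurwitz's theorem and symmetry show that $\rho$ is carried by $\mathbb R$.

Suppose that $t\in D$ lies in the support of $\rho-\eta/\pi$. Then the number of zeros of $p$ in any disc about $t$ tends to infinity. Between consecutive samples, $p$ has an even number of zeros, counted with multiplicity. So all but at most two of its zeros in the disc can be grouped into conjugate pairs and real pairs not separated by a sample. For each fixed $m$, we obtain monic polynomials $P$ of degree $2m$ that divide $g$, are positive at all samples, and converge to $(x-t)^{2m}$.

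Let $\varphi\ge0$ be a polynomial of degree at most $2m$, and put $P_1(x)=(x-t)^{2m}\varphi(1/(x-t))$. Applying (SI1) to $gP_1/P$ gives
$$\int\frac{P_1}P\,d\mu_n=\int\frac{P_1}P\,g^2dx.$$
On a small disc about $t$, the entire function $g^2P_1/P$ tends to zero by the maximum principle. Outside the disc, $P_1/P$ converges uniformly to $\varphi(1/(x-t))$. The integrand on the left is nonnegative, so
$$\int\varphi\Big(\frac1{x-t}\Big)d\mu(x)\le\int\varphi\Big(\frac1{x-t}\Big)d\beta(x). \tag{SI5}$$

First take $\varphi(u)=u^{2m}$, with value $+\infty$ at $x=t$, and let $m\to\infty$. Since $\beta$ vanishes near $t$, so does $\mu$. The images of both measures under $x\mapsto1/(x-t)$ therefore have compact support. Applying (SI5) to squares of polynomials and using the Weierstrass theorem gives $\mu\le\beta$. This contradicts $\mu(I)=1$ and $\beta(I)=0$.

**Step 4: $U\ge|y|-C$ for $|z|>T+1$.** Lemma 4 gives
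$$|R|\le\frac2{y|g|}\quad(y>0),\qquad |R|\le\frac2{|y||g|}+2\pi|g|\quad(y<0). \tag{SI6}$$
Hence $\Omega^{-1}\log^+|R|$ is bounded in $L^1_{\rm loc}$. It is subharmonic away from the data, so it is bounded on $|z|=T+1$.

The function $e^{-\mathrm i\Omega z}R$ is rational and vanishes at infinity. Its modulus is therefore at most $e^{C\Omega}$ for $|z|\ge T+1$. In the upper part of this region, (SI4) gives $|g|\ge|F_n|e^{\Omega(y-C)}$. Since $F\not\equiv0$, the claim holds almost everywhere. By subharmonicity it holds everywhere in the region.

**Step 5: $D$ is a bounded interval.** Off $I$, the support of $\rho$ lies in $E$, where $U=0$. A logarithmic potential whose restriction to the support of its measure is continuous is itself continuous [13, Thm. 3.1.3]. Applying this locally shows that $U$ is continuous off $I$.

We use a reflection argument. For $\xi>\max I$, consider
$$U(2\xi-\bar z)-U(z)\qquad\text{on }\{\operatorname{Re}z>\xi\}\setminus E.$$
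This function is subharmonic by Step 3, and bounded above by Step 4 and continuity. Its upper limit is nonpositive at every finite boundary point. By the Phragmén–Lindelöf principle it is nonpositive.

Thus $U$ is nondecreasing on $(\max I,\infty)$. Similarly, it is nonincreasing on $(-\infty,\min I)$. Hence $D=(a,b)$ is an interval.

If $b=\infty$, then $U$ is harmonic in a right half-plane. Its mean over a circle of radius $r$ about a sufficiently large real point would be at least $2r/\pi-C$. For large $r$ this contradicts $U\le0$ on $\mathbb R$. So $b$ is finite, and likewise $a$.

**Step 6: the endpoints.** An affine change of variable reduces to $(a,b)=(-1,1)$. It multiplies $f_c$ by $(b-a)/2$ and divides the mass of $\eta$ by the same factor.

In $\mathbb C\setminus E$, let $s(z)=\sqrt{1-z^2}$ with $s(0)=1$. The Green function of this domain with pole $t\in(-1,1)$ is
$$G(z,t)=\log\left|\frac{1-zt+s(z)s(t)}{z-t}\right|.$$
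We claim that
$$U(z)=\operatorname{Re}s(z)-\frac1\pi\int G(z,t)\,d\eta(t). \tag{SI7}$$
Indeed, by Steps 3 to 5, the difference of the two sides is bounded and harmonic in $\mathbb C\setminus E$, with zero boundary values.

Near $z=1$, (SI7) gives
$$U(z)=A\operatorname{Re}s(z)+O(|z-1|),\qquad A=1-\frac1\pi\int\sqrt{\frac{1+t}{1-t}}\,d\eta(t).$$
Since $U\le0$ on $(-1,1)$, we have $A\le0$. The sub-mean inequality at $1$, where $U=0$, gives $A\ge0$. So $A=0$. Together with the same argument at $-1$, this proves (4).

For uniqueness, adding the two integrals in (4) gives $\int((t-a)(b-t))^{-1/2}d\eta=\pi$. This rules out two distinct nested solutions. If instead $a<a'$ and $b<b'$, then
$$\frac{t-a}{b-t}>\frac{t-a'}{b'-t}\qquad\text{on }I,$$
so the two integrals in (4) cannot be equal for both intervals.

Finally, for $x>1$, differentiating (SI7) and using $A=0$ gives
$$\sqrt{x^2-1}\;\partial_yU(x+\mathrm i0)=x-\frac1\pi\int\frac{s(t)}{x-t}\,d\eta(t)>x-1>0. \tag{SI8}$$
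The normal derivative is likewise positive for $x<-1$.

**Step 7: $F$ is purely imaginary on the open rays $|x|>1$.** Fix a real $x_*$ with $|x_*|>1$. By (SI8), there are $r,\alpha>0$ such that $U\ge2\alpha|y|$ on the square $|x-x_*|,|y|\le3r$. Take $r$ small enough that the square contains no data. The constant $\alpha$ is fixed throughout this step.

By (SI6), the subharmonic function $\Omega^{-1}\log|R|$ is bounded above on the square by functions converging in $L^1$ to the continuous function $-\operatorname{sign}(y)\,U$. Averaging over small discs gives, uniformly,
$$|R(z)|\le e^{\Omega(-2\alpha y+o(1))}\qquad(|x-x_*|\le2r,\ 0\le y\le2r). \tag{SI9}$$

This bound must be improved near the real axis. For real $x_0$ with $|x_0-x_*|\le r$, put
$$W(z)=e^{-\alpha\Omega(z-x_0)^2/(2r)},\qquad M=\max\Big(1,\ \max_{|x-x_0|\le r}|R(x)W(x)|\Big).$$
On the rectangle $|x-x_0|\le r$, $0\le y\le r$, (SI9) gives
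$$|RW|\,e^{\alpha\Omega y}\le\exp\Big(\Omega\Big[-\frac{\alpha y}2-\frac{\alpha(x-x_0)^2}{2r}+o(1)\Big]\Big).$$
The right side tends to zero on the top and the vertical sides. By the maximum principle,
$$|RW|\le Me^{-\alpha\Omega y}\quad\text{on the rectangle.}$$

Suppose $M>1$. Then for large $n$ the maximum defining $M$ is attained at a real point $x'$ with $|x'-x_0|<r/2$. The function $|Q|^{1/2}|W|$ is subharmonic, is symmetric about the real axis, and equals $M$ at $x'$. For $y>0$, (SI4) gives $|Q|^{1/2}\le|R|+\sqrt{4\pi/y}$. The sub-mean inequality on the circle of radius $1/\Omega$ about $x'$ therefore yields
$$M\le\frac M{2\pi}\int_0^{2\pi}e^{-\alpha|\sin\vartheta|}\,d\vartheta+C\sqrt\Omega.$$
The coefficient of $M$ on the right is a constant less than one. Hence $M\le C\sqrt\Omega$, and this bound also holds when $M=1$.

Since $|W|\ge1$ on the vertical line through $x_0$, we get $|R(x_0+\mathrm iy)|^2\le C\Omega e^{-2\alpha\Omega y}\le C/y$. Thus $|Q|\le C/|y|$ on the square $|x-x_*|,|y|\le r$.

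Averaging $|Q|^{1/2}$ over discs shows that the functions $Q$ are locally bounded inside this square, so they form a normal family. They are real on the real axis. By (SI4) and (SI9), they converge to $-2\pi\mathrm iF$ in the upper half of the square. Therefore $F$ continues analytically from above across the open rays, with purely imaginary values on them.

**Step 8: identification of $\beta$.** Put $\Theta=sF$. It satisfies $\Theta^*=\Theta$ and has real boundary values on the open rays. By reflection, it is analytic on $\mathbb C\setminus(I\cup\{\pm1\})$.

We have $|\Theta(z)|\le2|s(z)|/|y|$. Averaging $|\Theta|^{1/2}$ over discs gives $\Theta=O(|z\mp1|^{-1/2})$ near $\pm1$, and $\Theta=O(1)$ at infinity. These three singularities are therefore removable.

The value $\Theta(\infty)$ is real. On the other hand, $\Theta(\mathrm iy)\to\mathrm i(\beta(\mathbb R)-1)$ as $y\to\infty$. Hence $\beta(\mathbb R)=1$ and $\Theta(\infty)=0$.

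Since $\beta$ vanishes near $I$, the function $\Theta(z)-\int s(t)(z-t)^{-1}d\mu(t)$ extends analytically across $I$. It is entire and vanishes at infinity, so it is zero. Thus
$$F(z)=\frac1{s(z)}\int\frac{s(t)}{z-t}\,d\mu(t).$$
This function is $O(|z\mp1|^{-1/2})$ near $\pm1$, so $\beta$ has no atom there. Stieltjes inversion on the open rays shows that $\beta$ has the density (5). Exponential smallness on compact subsets of $(a,b)$ was obtained in Step 2. ∎
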